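\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\SD}{X_{\mathrm{sp}}}
\newcommand{\Lie}{\mathcal{L}_{\SD}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\nll}{\operatorname{null}}
\newcommand{\eps}{\epsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Saddle-point dynamics: sharp conditions for finite length of trajectories and stability of saddle points}
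\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the saddle-point dynamics of functions whose min-max saddle points need not be isolated. Cherukuri, Gharesifard, and Cort\'es proved that trajectories converge to a saddle point when the function is convex-concave and one of these two properties is strict. Under the same hypothesis, our first set of results bounds the length of the trajectories explicitly and determines how much strictness makes it finite. Strong convexity in one variable suffices, with no smoothness, error bound, or \L{}ojasiewicz inequality. If the gradient is $\theta$-H\"older, uniform convexity of order $p$ suffices if and only if $p<2+\theta$. The main tool is an inequality, valid for every convex-concave function, that bounds the length of one component of a trajectory by its diameter and the length of the other component. Our second set of results dispenses with convexity. In particular, we characterize the Hessians that guarantee the stability of a saddle point of an analytic function: the linearization must have no nonzero imaginary eigenvalue, and its kernel must involve only one of the two variables.
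\end{abstract}

\section{Introduction}

Bounded trajectories of the gradient dynamics of a convex function on $\real^n$, or of a real analytic one, do more than converge: they have finite length~\cite{MP,Loj}. In addition, the local minimizers of such functions are stable, however degenerate they are~\cite{AK}. Neither fact carries over in full to the saddle-point dynamics, which descends along the gradient in one variable and ascends in the other, because its trajectories can rotate. The starting theorem of Cherukuri, Gharesifard, and Cort\'es~\cite[Proposition~4.1 and Corollary~4.2]{CGC} says that, for a convex-concave function, strictness in one variable damps this rotation enough to give convergence to a point. The purpose of this paper is to strengthen that conclusion to a bound on the length, and to find what replaces the hypothesis when convexity is absent. In constrained optimization, finite length implies that the constraint violation and the suboptimality accumulated over all time are finite.

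\subsubsection*{Literature review}

The saddle-point dynamics goes back to~\cite{Kose,AHU}. After~\cite{CGC}, convergence under convexity-concavity was extended to projected and nonsmooth dynamics~\cite{CMLC,Goebel} and derived from observability conditions~\cite{YLM}. The work~\cite{HL} characterizes the limiting oscillations for twice differentiable functions. These convergence results do not control the length. Exponential convergence does imply finite length, and is known under strong convexity together with strong concavity or rank conditions, see e.g.~\cite{QL,YLM}. Decay estimates for linearly constrained problems appear in~\cite{Nie}.

For gradient dynamics of convex and quasiconvex functions, finite length needs no such assumptions. It was proved in~\cite{MP} by a mean-width argument, later developed into the theory of self-contracted curves~\cite{DLS,DDDL} and their relaxations~\cite{DDD}. The property is fragile: it fails for the Nesterov flow of a convex function~\cite{Ryu}. That theory does not apply directly here, since saddle-point trajectories need not be self-contracted.

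Without convexity-concavity, \cite[Corollary~5.2]{CGC} gives asymptotic stability of a manifold of saddle points when its tangent space is the kernel of the Jacobian and there are no other imaginary eigenvalues; see~\cite{PSZ} for general vector fields. For invertible Jacobians, \cite{WC} characterizes the absence of imaginary eigenvalues. Lyapunov functions that combine the saddle function with a quadratic form in its gradient originate in circuit theory~\cite{BM}. They are used in~\cite{Seung} under a gap between the spectra of the two diagonal blocks of the Hessian. Gradient inequalities in each variable separately do not ensure global convergence~\cite{Mou}.

\subsubsection*{Statement of contributions}

Our results fall into two groups. The first concerns convex-concave functions. We show that, along any trajectory, the length of one component is at most a dimensional constant times the sum of its diameter and the length of the other (Theorem~\ref{th:transfer}). From this we obtain our main result, Theorem~\ref{th:main}, which has the hypothesis of~\cite[Proposition~4.1]{CGC} and adds to its conclusion an explicit estimate of the length. The estimate yields finite length, and a gradient of size $o(1/t)$, under an integrability condition on the modulus of convexity in the first variable. In the second variable only concavity is needed. Counterexamples show that the condition is sharp for Lipschitz gradients, for H\"older gradients with power moduli, and for continuous gradients. The strongly convex case extends to nonsmooth and constrained problems.

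The second group concerns general $\CC^2$ functions. We construct a strict Lyapunov function near saddle points whose degenerate directions are dominated by one variable. It gives asymptotic stability of compact sets of saddle points with no convexity, manifold structure, or growth bounds, and finite length for analytic functions (Theorem~\ref{th:general}). We also prove finite length for quasiconvex-quasiconcave functions under a condition on the Hessian. Theorem~\ref{th:hessian} shows that no weaker condition on the Hessian would do.

\subsubsection*{Organization}

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:cc} treats convex-concave functions and Section~\ref{sec:general} treats general ones. Section~\ref{sec:concl} gathers conclusions and open questions. The appendix contains the geometric lemmas and the building blocks of the counterexamples.

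\section{Preliminaries}\label{sec:prelim}

We collect here the notation and the notions on saddle points used later.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\ball_R(x)$ for the closed ball of radius $R$ around $x$, and $|E|$ for the Lebesgue measure of $E\subset\real$. For a locally Lipschitz curve $\gamma$,
\[
\ell_T(\gamma)=\int_0^T\norm{\dot\gamma(t)}\,dt,\qquad
\diam_T(\gamma)=\max_{s,t\in[0,T]}\norm{\gamma(s)-\gamma(t)},
\]
and $\ell_\infty(\gamma)$ is its total length. A trajectory of a continuous vector field that is defined for all $t\ge0$ and has finite length converges to an equilibrium. The Lie derivative along a vector field $X$ is denoted by $\mathcal{L}_X$.

A function $f$ on a convex set is \emph{quasiconvex} if its sublevel sets are convex, and \emph{quasiconcave} if $-f$ is quasiconvex. A $\CC^1$ quasiconvex function satisfies
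\begin{equation}\label{eq:quasi}
f(x')\le f(x)\quad\Longrightarrow\quad\nabla f(x)^\top(x'-x)\le0 .
\end{equation}

\subsection{Saddle points}

Points of $\real^n\times\real^m$ are written $w=(x,z)$. As in~\cite{CGC}, $w_*=(x_*,z_*)$ is a \emph{saddle point} of $F$ if
\begin{equation}\label{eq:saddle}
F(x_*,z)\le F(w_*)\le F(x,z_*)
\end{equation}
for all $(x,z)$ in the domain of $F$ near $w_*$. A function is \emph{convex-concave} on a product of convex sets if it is convex in $x$ for each $z$ and concave in $z$ for each $x$. In that case \eqref{eq:saddle} holds on the whole product, the saddle points form a convex set, and every critical point is a saddle point. \emph{Quasiconvex-quasiconcave} functions are defined analogously.

A $\CC^1$ function $F$ satisfies the \emph{\L{}ojasiewicz inequality} at a critical point $w_*$ if there are $\alpha\in[1/2,1)$ and $c>0$ such that $|F(w)-F(w_*)|^\alpha\le c\norm{\nabla F(w)}$ near $w_*$. Real analytic functions do so at every critical point~\cite{Loj}.

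\section{Problem statement}\label{sec:problem}

The saddle-point dynamics of a $\CC^1$ function $F:\real^n\times\real^m\to\real$ is
\begin{equation}\label{eq:dyn}
\dot x=-\nabla_xF(x,z),\qquad \dot z=\nabla_zF(x,z),
\end{equation}
abbreviated $\dot w=\SD(w)$. We seek conditions on $F$ under which its saddle points are stable and its trajectories have finite length, and we want to know whether these conditions can be weakened. Throughout, $\nu(t)=\norm{\dot w(t)}$ is the speed of the trajectory. Each result has a mirror version, obtained by exchanging $x$ and $z$ and replacing $F$ by $-F$.

Some results allow for constraints and nonsmoothness. Let $F$ be continuous and convex-concave on a product $\XX\times\ZZ$ of closed convex sets. A \emph{trajectory} is then a locally Lipschitz curve $w:[0,\infty)\to\XX\times\ZZ$ whose right derivative $\dot w$ exists everywhere, is right-continuous, and satisfies at all times
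\begin{equation}\label{eq:incl}
F(x',z)\ge F(x,z)-\dot x^\top(x'-x),\qquad
F(x,z')\le F(x,z)+\dot z^\top(z'-z)
\end{equation}
for all $x'\in\XX$ and $z'\in\ZZ$. This covers the solutions of \eqref{eq:dyn} that remain in $\XX\times\ZZ$, as well as the projected primal-dual dynamics. A unique trajectory starts at each point where \eqref{eq:incl} is solvable for $(\dot x,\dot z)$, by~\cite{Roc} and~\cite[Theorem~3.1]{Bre}.

\section{Length analysis for convex-concave saddle functions}\label{sec:cc}

This section first compares the lengths of the two components of a trajectory. It then uses strictness to bound both, and finally shows that the resulting conditions are sharp.

\subsection{Comparison of lengths under convexity-concavity}

We begin with standard consequences of \eqref{eq:incl}, proved for completeness.

\begin{lemma}[Basic relations along trajectories]\label{le:basic}
Let $w$ be a trajectory of a continuous convex-concave function $F$ on $\XX\times\ZZ$. Let $g\ge0$ be a function, possibly zero, such that the first inequality in \eqref{eq:incl} holds with $g(\norm{x'-x})$ added to its right-hand side. Then, for all $s,t\ge0$,
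\begin{equation}\label{eq:twotime}
\dot z(t)^\top(z(t)-z(s))+\dot x(s)^\top(x(s)-x(t))+g(\norm{x(s)-x(t)})\le F(w(t))-F(w(s)).
\end{equation}
The speed $\nu$ is nonincreasing and $F\circ w$ is Lipschitz. For each $h>0$, each saddle point $w_*$, and almost all $t$,
\begin{align}
\tfrac{d}{dt}\norm{w(t+h)-w(t)}^2&\le-4g(\norm{x(t+h)-x(t)}),\label{eq:shift}\\
\tfrac{d}{dt}F(w(t))&=\nu(t)^2-2\norm{\dot x(t)}^2,\label{eq:Fdot}\\
\tfrac12\tfrac{d}{dt}\norm{w(t)-w_*}^2&\le F(w_*)-F(x(t),z_*)\le0.\label{eq:fejer}
\end{align}
\end{lemma}

\begin{proof}
Bound $F(x(t),z(s))$ from below using \eqref{eq:incl} at time $s$, and from above using \eqref{eq:incl} at time $t$. This gives \eqref{eq:twotime}. Adding the same inequality with $s$ and $t$ exchanged gives \eqref{eq:shift}. Hence $\norm{w(t+h)-w(t)}/h$ is nonincreasing in $t$, and so is its limit $\nu$. The same two inequalities place $F(w(s))-F(w(t))$ between
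\[
\dot z(s)^\top(z(s)-z(t))-\dot x(t)^\top(x(s)-x(t))
\quad\text{and}\quad
\dot z(t)^\top(z(s)-z(t))-\dot x(s)^\top(x(s)-x(t)).
\]
Thus $F\circ w$ is Lipschitz, and dividing by $s-t$ and letting $s\downarrow t$ yields \eqref{eq:Fdot}. Finally, \eqref{eq:incl} with $(x',z')=w_*$ gives $\dot w^\top(w-w_*)\le F(x_*,z)-F(x,z_*)$, and \eqref{eq:fejer} follows from \eqref{eq:saddle}.
\end{proof}

The next inequality requires neither strictness nor the existence of a saddle point. When $F$ does not depend on $x$, it reduces to the length bound of~\cite{MP,DDDL} for convex gradient dynamics.

\begin{theorem}[The length of one component controls the other]\label{th:transfer}
There is $\kappa_m>0$, depending only on $m$, such that every trajectory of every continuous convex-concave function on $\XX\times\ZZ\subset\real^n\times\real^m$ satisfies
\[
\ell_T(z)\le\kappa_m\big(\diam_T(z)+3\,\ell_T(x)\big)\qquad\text{for all }T>0.
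\]
\end{theorem}

\begin{proof}
We show that $z$ approaches all its future positions, except on a set of times whose contribution to the length is at most $3\ell_T(x)$. Define
\[
\Psi(t)=\int_0^t(\nu-3\norm{\dot x}),\qquad
U=\{t\in[0,T]\mid \Psi(s)<\Psi(t)\text{ for some }s\in(t,T]\}.
\]
We estimate $U$ as in the rising sun lemma of F.~Riesz. The set $U$ is open in $[0,T]$ and does not contain $T$. Consider a component of $U$ with endpoints $a<b$, so that $b\notin U$. For $t\in(a,b)$, a minimizer $s$ of $\Psi$ over $[t,T]$ is not in $U$. Hence $s\ge b$ and $\Psi(b)\le\Psi(s)\le\Psi(t)$. Letting $t\downarrow a$ gives $\Psi(b)\le\Psi(a)$. Summing over the components,
\begin{equation}\label{eq:sun}
\int_U\nu\le3\int_U\norm{\dot x}\le3\,\ell_T(x).
\end{equation}

Now take $t\in[0,T]\setminus U$ and $s\in[t,T]$. Since $\nu$ is nonincreasing, for each $\lambda>0$ the set $\{r\in[t,s]\mid\nu(r)>\lambda\}$ is empty or an interval with left endpoint $t$. The integral of $\dot\Psi$ over it is nonnegative because $t\notin U$. Integrating in $\lambda$ gives $\int_t^s\nu\dot\Psi\ge0$. By \eqref{eq:Fdot} and $\norm{\dot x}\le\nu$,
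\[
F(w(s))-F(w(t))\ge\int_t^s\nu\,(\nu-2\norm{\dot x})
=\int_t^s\nu\dot\Psi+\int_t^s\nu\norm{\dot x}
\ge\nu(s)\norm{x(s)-x(t)}.
\]
Substituting in \eqref{eq:twotime} with $g=0$, we obtain
\[
\dot z(t)^\top(z(t)-z(s))\le\big(\norm{\dot x(s)}-\nu(s)\big)\norm{x(s)-x(t)}\le0 .
\]
Therefore, almost everywhere on $[0,s]$, the derivative of $t\mapsto\norm{z(t)-z(s)}$ is nonpositive outside $U$ and at most $\nu$ on $U$. With $\beta(t)=\int_{U\cap[0,t]}\nu$, this means that
\[
\norm{z(r)-z(s)}\le\norm{z(t)-z(s)}+\beta(r)-\beta(t),\qquad 0\le t\le r\le s\le T.
\]
The result follows from Lemma~\ref{le:curve}, with $q=z(s)$, and \eqref{eq:sun}.
\end{proof}

\subsection{Length under strict convexity-concavity}

Let $F$ be $\CC^1$ and convex-concave on $\DD=\ball_R(x_*)\times\ball_R(z_*)$, where $w_*$ is a saddle point. Fix a concave increasing homeomorphism $\omega$ of $[0,\infty)$ such that
\[
\norm{\nabla_xF(w)-\nabla_xF(w')}\le\omega(\norm{w-w'})\qquad\text{for }w,w'\in\DD .
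\]
One exists because $\DD$ is compact and convex. To measure strictness, we call a nonincreasing function $\tau:(0,\infty)\to(0,\infty)$ a \emph{relaxation time} of $F$ if at least one of the following holds throughout $\DD$:
\begin{align}
F(x',z)-F(x,z)-\nabla_xF(x,z)^\top(x'-x)&\ge\frac{\norm{x'-x}^2}{\tau(\norm{x'-x})}&&(x'\ne x),\label{eq:unif}\\
F(x,z_*)-F(w_*)&\ge\frac{R^2}{\tau(\norm{x-x_*})}&&(x\ne x_*).\label{eq:slice}
\end{align}
By compactness, some $\tau$ satisfies \eqref{eq:slice} whenever $F(\cdot,z_*)$ is strictly convex, and some $\tau$ satisfies \eqref{eq:unif} whenever $F(\cdot,z)$ is strictly convex for all $z$. In \eqref{eq:unif}, a constant $\tau$ corresponds to strong convexity, and a multiple of $r^{2-p}$, $p\ge2$, to \emph{uniform convexity of order $p$}.

\begin{theorem}[Length of trajectories via strict convexity-concavity]\label{th:main}
There are $K_m,c_m>0$, depending only on $m$, with the following property. Let $F$, $w_*$, $R$, and $\omega$ be as above, and let $\tau$ be a relaxation time of $F$. Then $w_*$ is stable, and each trajectory of $\SD$ with $\norm{w(0)-w_*}<R$ converges to a saddle point and satisfies
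\begin{equation}\label{eq:main}
T\nu(T)\le\ell_T(w)\le K_m\Big(\norm{w(0)-w_*}+\int_{c_m\nu(T)}^{\nu(0)}\tau(\omega^{-1}(a))\,da\Big)
\end{equation}
for all $T>0$. In particular, if
\begin{equation}\label{eq:dini}
\int_0^1\tau(\omega^{-1}(a))\,da<\infty,
\end{equation}
then the trajectory has finite length and $\norm{\nabla F(w(t))}=o(1/t)$.
\end{theorem}

\begin{proof}
By \eqref{eq:fejer}, $w_*$ is stable and the trajectory stays in the interior of $\DD$. The first inequality in \eqref{eq:main} holds because $\nu$ is nonincreasing. We may assume $\nu(0)>0$.

\emph{Step I: reduction to the times at which $x$ moves appreciably.} Let $K=1+3\kappa_m$, $\eps=1/(2K)$, and $E=\{t\in[0,T]\mid\norm{\dot x(t)}>\eps\nu(t)\}$. Theorem~\ref{th:transfer} gives
\[
\ell_T(w)\le K\big(\diam_T(z)+\ell_T(x)\big)\le K\Big(\diam_T(z)+\eps\,\ell_T(w)+\int_E\nu\Big).
\]
For $j\ge0$, set $\nu_j=2^{-j}\nu(0)$ and $E_j=\{t\in E\mid\nu_j/2<\nu(t)\le\nu_j\}$. These sets partition $E$. Absorbing the term in $\ell_T(w)$ and bounding the diameter with \eqref{eq:fejer},
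\begin{equation}\label{eq:reduce}
\ell_T(w)\le4K\norm{w(0)-w_*}+2K\sum_{j\ge0}\nu_j|E_j| .
\end{equation}

\emph{Step II: measure of $E_j$.} Let $r_j=\omega^{-1}(\eps\nu_j/4)$ and $h=r_j/\nu_j$. If $t\in E_j$ and $s\in[t,t+h]$, then $\norm{w(s)-w(t)}\le r_j$, and so $\norm{\dot x(s)-\dot x(t)}\le\eps\nu_j/4$. Since $\norm{\dot x(t)}>\eps\nu_j/2$,
\begin{equation}\label{eq:move}
\norm{x(t+h)-x(t)}\ge\eps r_j/4\qquad\text{for }t\in E_j .
\end{equation}
Under \eqref{eq:unif}, Lemma~\ref{le:basic} applies with the nondecreasing function $g(r)=r^2/\tau(r)$, $g(0)=0$. Integrating \eqref{eq:shift} from any $t_0\in E_j$,
\[
4g(\eps r_j/4)\,|E_j\cap[t_0,T]|\le\norm{w(t_0+h)-w(t_0)}^2\le r_j^2,
\]
so that $|E_j|\le4\eps^{-2}\tau(\eps r_j/4)$. Under \eqref{eq:slice}, integrating \eqref{eq:fejer} shows that the set $\{t\ge0\mid\norm{x(t)-x_*}\ge\eps r_j/8\}$ has measure at most $\tau(\eps r_j/8)/2$. By \eqref{eq:move}, this set contains $t$ or $t+h$ for each $t\in E_j$, so that $|E_j|\le\tau(\eps r_j/8)$. In both cases,
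\[
|E_j|\le4\eps^{-2}\tau(\eps r_j/8).
\]

\emph{Step III: summation and convergence.} Let $c_m=\eps^2/64$. Since $\omega^{-1}$ is convex and vanishes at $0$, we have $\eps r_j/8\ge\omega^{-1}(2c_m\nu_j)$. As $\tau\circ\omega^{-1}$ is nonincreasing,
\[
\nu_j|E_j|\le\frac{4}{\eps^2c_m}\int_{c_m\nu_j}^{2c_m\nu_j}\tau(\omega^{-1}(a))\,da .
\]
These intervals of integration do not overlap, and they lie in $[c_m\nu(T),\nu(0)]$ when $E_j\ne\emptyset$. With \eqref{eq:reduce}, this proves \eqref{eq:main}.

If $\nu$ had a positive limit, the right-hand side of \eqref{eq:main} would be bounded in $T$ and the left-hand side would not. Hence $\nu(t)\to0$. Any cluster point of the trajectory is thus a critical point in the interior of $\DD$, and so a saddle point. Applying \eqref{eq:fejer} to it shows that it is the limit. Under \eqref{eq:dini}, $\nu$ is integrable and $t\nu(t)\le2\int_{t/2}^t\nu\to0$.
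\end{proof}

Since $R$ can be taken arbitrarily large for a globally convex-concave function, we obtain the following global statement.

\begin{corollary}[Global convergence with finite length]\label{co:global}
Let $F$ be $\CC^1$ and globally convex-concave, with a saddle point. Assume that on each set $\DD$ as above one of the following holds:
\begin{enumerate}
\item $\nabla_xF$ is Lipschitz and \eqref{eq:unif} holds with $\int_0^1\tau(r)\,dr<\infty$,
\item $\nabla_xF$ is $\theta$-H\"older, $\theta\in(0,1]$, and $F$ is uniformly convex in $x$ of order $p<2+\theta$,
\item \eqref{eq:unif} holds with $\tau$ bounded.
\end{enumerate}
Then every trajectory of $\SD$ has finite length, converges to a saddle point, and satisfies $\norm{\nabla F(w(t))}=o(1/t)$.
\end{corollary}

\begin{remark}[Relationship with earlier convergence results]
Up to exchanging the variables, the local strict convexity-concavity assumed in~\cite[Proposition~4.1]{CGC} provides $R$ and $\tau$ satisfying \eqref{eq:slice} at each saddle point. The saddle points in the interior of $\DD$ form a convex set, so the limit lies in the same path connected component as $w_*$. Theorem~\ref{th:main} therefore contains that result and~\cite[Corollary~4.2]{CGC}. It also gives a rate when \eqref{eq:dini} fails. For a $\theta$-H\"older gradient and uniform convexity of order $p$, \eqref{eq:main} yields $\nu(t)=O(t^{-1}\log t)$ if $p=2+\theta$, and $\nu(t)=O(t^{-\theta/(p-2)})$ if $p>2+\theta$.
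\end{remark}

Under strong convexity, differentiability plays no role and constraints are allowed.

\begin{proposition}[Finite length via strong convexity -- nonsmooth saddle function]\label{pr:strong}
Let $F$ be continuous and convex-concave on $\XX\times\ZZ$, with a saddle point $w_*$. Assume that, for some $\mu>0$, $F(\cdot,z)-\frac\mu2\norm{\cdot}^2$ is convex for all $z\in\ZZ$. Then every trajectory converges to a saddle point, satisfies $\nu(t)=o(1/t)$, and
\[
\ell_\infty(w)\le K_m'\big(\norm{w(0)-w_*}+\nu(0)/\mu\big),
\]
where $K'_m$ depends only on $m$.
\end{proposition}

\begin{proof}
Step I above does not use differentiability, so \eqref{eq:reduce} holds. Lemma~\ref{le:basic} applies with $g(r)=\mu r^2/2$. Integrate \eqref{eq:shift} from $t_0$, divide by $h^2$, and let $h\downarrow0$. Fatou's lemma gives $2\mu\int_{t_0}^\infty\norm{\dot x}^2\le\nu(t_0)^2$. Letting $t_0$ range over $E_j$, we get $|E_j|\le2/(\mu\eps^2)$. Since $\sum_j\nu_j=2\nu(0)$, the length bound follows, and $\nu(t)=o(1/t)$ as before. Passing to the limit in \eqref{eq:incl} shows that the limit point is a saddle point.
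\end{proof}

The term $\nu(0)/\mu$ cannot be omitted: for $F(x,z)=\mu x^2/2+bxz$, with $b$ arbitrarily large, one has $\nu(t)\ge\nu(0)e^{-\mu t}$.

\begin{example}[Accumulated errors in convex optimization]
Consider the minimization of a strongly convex function $f:\real^n\to\real$ subject to $h(x)\le0$, where $h:\real^n\to\real^m$ has convex components. Assume only that $F(x,z)=f(x)+z^\top h(x)$ has a saddle point on $\real^n\times\real^m_{\ge0}$. Increasing the $i$th component of $z$ by one in \eqref{eq:incl} gives $h_i(x)\le\dot z_i$, so the positive part of $h$ satisfies $\norm{h(x)_+}\le\nu$. From \eqref{eq:saddle}, and \eqref{eq:incl} with $(x',z')=(x_*,0)$,
\[
-\norm{z_*}\,\nu\le f(x)-f(x_*)\le(\norm{x-x_*}+\norm{z})\,\nu .
\]
By Proposition~\ref{pr:strong}, the projected primal-dual dynamics satisfies
\[
\int_0^\infty\big(|f(x(t))-f(x_*)|+\norm{h(x(t))_+}\big)\,dt<\infty,
\]
and the integrand is $o(1/t)$. The multipliers need not be unique, and no rank condition is required.
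\end{example}

\subsection{Sharpness of the conditions}

Each of the three conditions in Corollary~\ref{co:global} is the best of its form, already in the plane.

\begin{proposition}[Infinite length beyond the thresholds]\label{pr:sharp}
Let $\tau:(0,\infty)\to(0,\infty)$ be nonincreasing. In each case below, there is a convex-concave $F:\real\times\real\to\real$ of the stated regularity such that \eqref{eq:unif} holds everywhere, the origin is the only saddle point, and all other trajectories have infinite length:
\begin{enumerate}
\item if $\int_0^1\tau(r)\,dr=\infty$, with $\nabla F$ locally Lipschitz,
\item if $\tau(r)=r^{-\theta}$ and $\theta\in(0,1]$, with $\nabla F$ locally $\theta$-H\"older,
\item if $\tau$ is unbounded, with $F$ of class $\CC^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
In all cases $\tau$ is unbounded. Define $G$ by $G(0)=0$ and $G'(x)=\int_0^x8/\tau(4|y|)\,dy$. Then $G'$ is odd, increasing, and locally Lipschitz, and $0<G'(r)\le8r/\tau(4r)=o(r)$ as $r\downarrow0$. Let $r=|x'-x|>0$. The quantity $G(x')-G(x)-G'(x)(x'-x)$ is the integral of $|x'-y|\,G''(y)$ over the segment between $x$ and $x'$. On a part of this segment of measure at least $r/2$, we have $|y|\ge r/4$ and so $G''(y)\ge8/\tau(r)$. The integral is thus at least $r^2/\tau(r)$. Consequently, the sum of $G(x)$ and any $\CC^1$ convex-concave function satisfies \eqref{eq:unif}.

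For (i), take $F(x,z)=G(x)+xz$, whose only critical point is the origin. A trajectory of finite length would converge to it. For small $r=\norm{w}$, we have $|\dot r|\le G'(r)\le 8r/\tau(4r)$ and $\nu\ge r-G'(r)\ge r/2$. Hence $\nu\ge\tau(4r)|\dot r|/16$, and the length is at least $\frac1{16}\int_0^{r_0}\tau(4r)\,dr=\infty$ for some $r_0>0$.

For (iii), write $b_k=G'(r_k)/r_k$, and choose $r_1=1/32$ and then $r_{k+1}\in(0,r_k/4]$ so small that $b_{k+1}\le b_kr_k$. With $H$ as in Lemma~\ref{le:H}, let
\[
F(w)=G(x)+\sum_{k\ge1}b_kr_kH(w/r_k).
\]
The series of gradients converges uniformly, so $F$ is $\CC^1$ and convex-concave, with $\nabla F(0)=0$. For $r_k/4\le\norm{w}\le r_k/2$, the first $k$ terms of the series add up to $\Omega_kxz$, where $\Omega_k=\sum_{j\le k}b_j/r_j\ge b_k/r_k$. The gradient of the rest of $F$ has norm at most
\[
G'(r_k)+\sqrt2\sum_{j>k}b_j\le(1+2\sqrt2)\,b_kr_k\le4\Omega_kr_k^2 ,
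\]
and Lemma~\ref{le:annuli} applies.

For (ii), the case $\theta=1$ is part of (i). For $\theta<1$, use the function just constructed, where now $b_k$ is a constant multiple of $r_k^\theta$. Between two points at distance $d$, the gradient of the series changes by at most a constant times
\[
\sum_{r_k\le d}r_k^\theta+d\sum_{r_k>d}r_k^{\theta-1}.
\]
Both sums are dominated by geometric series, and the total is $O(d^\theta)$.
\end{proof}

\section{Stability and length analysis for general saddle functions}\label{sec:general}

We now drop convexity-concavity and assume that $F$ is $\CC^2$ near a saddle point $w_*$. The Jacobian of $\SD$ at $w_*$ is
\[
M=\begin{bmatrix}-A&-B\\ B^\top&-C\end{bmatrix},\qquad
A=\nabla_{xx}F(w_*)\succeq0,\quad C=-\nabla_{zz}F(w_*)\succeq0,
\]
where $B\in\real^{n\times m}$ contains the mixed derivatives. If $(a;c)$ is a complex unit eigenvector of $M$ or $M^\top$ with eigenvalue $\lambda$, then $\operatorname{Re}\lambda=-a^*Aa-c^*Cc$. Hence
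\begin{equation}\label{eq:eig}
\operatorname{Re}\lambda\le0,\qquad\text{and}\qquad \operatorname{Re}\lambda=0\ \Longrightarrow\ Aa=0,\ Cc=0,
\end{equation}
as also observed in~\cite{WC}. It follows that $M$ and $M^\top$ have the same kernel $N=N_x\times N_z$, where
\[
N_x=\nll(A)\cap\nll(B^\top),\qquad N_z=\nll(C)\cap\nll(B).
\]
Therefore $M$ restricts to an invertible map $M_\perp$ of $N^\perp$. We use the orthogonal decomposition $w-w_*=\xi+\zeta+y$, with $\xi\in N_x$, $\zeta\in N_z$, and $y\in N^\perp$. In these coordinates $\dot\xi=-\nabla_\xi F$, $\dot\zeta=\nabla_\zeta F$, and $\norm{\dot y}=\norm{\nabla_yF}$.

We say that $w_*$ is \emph{$z$-dominated} if
\begin{itemize}
\item[(D1)] $M$ has no nonzero eigenvalue on the imaginary axis, and
\item[(D2)] $\norm{\nabla_\xi F}\le\vartheta\norm{\nabla_\zeta F}+\Lambda\norm{\nabla_yF}$ near $w_*$, for some $\vartheta\in[0,1)$ and $\Lambda\ge0$.
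\end{itemize}
Condition (D1) says that $M_\perp$ is Hurwitz. Condition (D2) is automatic if $N_x=\{0\}$. By \eqref{eq:eig}, both hold if $A\succ0$.

We also need the Lyapunov--Schmidt reduction of $F$. The Hessian of $F$ at $w_*$ has kernel $N$, so it is invertible on $N^\perp$. By the implicit function theorem, the equation $\nabla_yF=0$ defines near $w_*$ a $\CC^1$ function $y=\hat y(u)$ of $u=(\xi,\zeta)$, and $\norm{y-\hat y(u)}=O(\norm{\nabla_yF(w)})$. The \emph{reduced function} $\phi(u)=F(w_*+u+\hat y(u))$ has gradient $\nabla_uF(w_*+u+\hat y(u))$. Consequently, for some $c_1>0$ and all $w$ near $w_*$,
\begin{equation}\label{eq:LS}
|F(w)-\phi(u)|\le c_1\norm{\nabla_yF(w)}^2,\qquad
\norm{\nabla_uF(w)-\nabla\phi(u)}\le c_1\norm{\nabla_yF(w)} .
\end{equation}

The Lyapunov function below has the form used in~\cite{BM,Seung}. The work lies in showing that it is nonnegative at a degenerate saddle point.

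\begin{lemma}[Lyapunov function at a dominated saddle point]\label{le:lyap}
Let $w_*$ be a $z$-dominated saddle point. Then $\phi$ has a local maximum at $0$. Moreover, there are $P\succeq0$ and $c_0>0$ such that $W=F(w_*)-F+\SD^\top P\SD$ satisfies, near $w_*$,
\[
W\ge0,\qquad \Lie W\le-c_0\norm{\SD}^2 .
\]
\end{lemma}

\begin{proof}
Normalize $w_*=0$ and $F(0)=0$.

\emph{Step I: sign of $\phi$ for $\xi=0$.} Let $(x,z)=\zeta+\hat y(0,\zeta)$, so that $x\in N_x^\perp$. The little-$o$ terms below refer to $\zeta\to0$. The function $\psi=-F(0,\cdot)$ is nonnegative near $0$, with $\nabla\psi(0)=0$. If $L>0$ is a local Lipschitz constant of $\nabla\psi$, then
\[
0\le\psi\big(z-\nabla\psi(z)/L\big)\le\psi(z)-\norm{\nabla\psi(z)}^2/(2L).
\]
Since $\nabla_yF(x,z)=0$, the projection onto $N_z^\perp$ of $\nabla_zF(x,z)=-\nabla\psi(z)+B^\top x+o(\norm{x})$ vanishes. As $B^\top x\in N_z^\perp$, this gives $\norm{\nabla\psi(z)}^2\ge\norm{B^\top x}^2+o(\norm{x}^2)$. Also $x^\top\nabla_xF(x,z)=0$, so Taylor's formula at $x$ gives $F(0,z)=F(x,z)+\frac12x^\top Ax+o(\norm{x}^2)$. Altogether,
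\[
-\phi(0,\zeta)=\psi(z)+\tfrac12x^\top Ax+o(\norm{x}^2)\ge\tfrac12x^\top\big(A+BB^\top/L\big)x+o(\norm{x}^2).
\]
The matrix $A+BB^\top/L$ is positive definite on $N_x^\perp$, so $\phi(0,\zeta)\le0$ for small $\zeta$.

\emph{Step II: sign of $\phi$ in general.} By (D2), $\norm{\nabla_\xi\phi}\le\norm{\nabla_\zeta\phi}$ near $0$. Fix a small $(\xi,\zeta)$ and $\delta>0$. Maximize $\phi((1-s)\xi,\zeta')+\delta s$ over the compact set
\[
\{(s,\zeta')\mid0\le s\le1,\ \norm{\zeta'-\zeta}\le s\norm{\xi}\}.
\]
Suppose $s<1$ at a maximizer. Increase $s$ at unit rate and move $\zeta'$ with speed $\norm{\xi}$ in the direction of $\nabla_\zeta\phi$, keeping $\zeta'$ fixed if this vector is zero. This motion stays in the set, and the objective has derivative at least $\norm{\xi}(\norm{\nabla_\zeta\phi}-\norm{\nabla_\xi\phi})+\delta>0$, a contradiction. Hence $s=1$ and, by Step I, $\phi(\xi,\zeta)\le\phi(0,\zeta')+\delta\le\delta$. So $\phi\le0$ near $0$, and \eqref{eq:LS} gives
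\begin{equation}\label{eq:Fupper}
F\le c_1\norm{\nabla_yF}^2 .
\end{equation}

\emph{Step III: choice of $P$.} By (D1), there is $P_0\succ0$ on $N^\perp$ with $M_\perp^\top P_0+P_0M_\perp=-I$. Extend it by zero on $N$. By continuity of $D\SD$, as $w\to0$,
\[
\Lie(\SD^\top P_0\SD)=2\SD^\top P_0(D\SD)\SD=-\norm{\nabla_yF}^2+o(\norm{\SD}^2).
\]
By (D2) and Young's inequality, $\norm{\nabla_\xi F}^2\le\vartheta'\norm{\nabla_\zeta F}^2+\Lambda'\norm{\nabla_yF}^2$ for some $\vartheta'<1$ and $\Lambda'\ge0$. Hence, for some $c_0,c_2>0$,
\[
\Lie F=\norm{\nabla_zF}^2-\norm{\nabla_xF}^2
\ge\norm{\nabla_\zeta F}^2-\norm{\nabla_\xi F}^2-\norm{\nabla_yF}^2
\ge2c_0\norm{\SD}^2-c_2\norm{\nabla_yF}^2 .
\]
Take $P=\lambda P_0$, with $\lambda\ge c_2$ so large that $\SD^\top P\SD\ge c_1\norm{\nabla_yF}^2$. Then $W\ge0$ by \eqref{eq:Fupper}, and $\Lie W\le-2c_0\norm{\SD}^2+o(\norm{\SD}^2)$.
\end{proof}

\begin{theorem}[Stability of saddle points without convexity]\label{th:general}
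Let $F$ be $\CC^2$ near the saddle points considered.
\begin{enumerate}
\item A compact connected set $\Sset$ of $z$-dominated saddle points is locally asymptotically stable if it has a neighborhood with no other critical points.
\item A $z$-dominated saddle point $w_*$ at which $F$ satisfies the \L{}ojasiewicz inequality is stable. Each trajectory starting near it has finite length and converges to a critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) At a critical point $w$, the inequality $W\ge0$ reads $F(w)\le F(w_*)$. So each point of $\Sset$ is a local maximizer of $F_{|\Sset}$. Each value in $F(\Sset)$ is then the maximum of $F$ over the intersection of $\Sset$ with a ball of rational center and radius. Thus $F(\Sset)$ is countable and connected, and $F$ is constant on $\Sset$.

Cover $\Sset$ by finitely many open sets on which Lemma~\ref{le:lyap} holds, with functions $W_i$ and matrices $P_i$. Let $\chi_i\ge0$ be smooth functions supported in these sets, with $\sum_i\chi_i=1$ near $\Sset$, and let $V=\sum_i\chi_iW_i$. Near $\Sset$, since $\sum_i\Lie\chi_i=0$,
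\[
\Lie V=\sum_i\chi_i\Lie W_i+\sum_i(\Lie\chi_i)\,\SD^\top P_i\SD\le-c\norm{\SD}^2+O(\norm{\SD}^3)
\]
for some $c>0$. Hence there is an open neighborhood $\mathcal{U}$ of $\Sset$ with $V\ge0$ on $\mathcal{U}$ and $\Lie V<0$ on $\mathcal{U}\setminus\Sset$. We have $V=0$ on $\Sset$. Any zero of $V$ in $\mathcal{U}$ is a minimizer, so $\Lie V=0$ there and the zero lies in $\Sset$. Therefore $V$ is a strict Lyapunov function for the compact set $\Sset$.

(ii) We apply to $W$ the argument of~\cite{Loj,AK}. Since $1/\alpha\le2$, on a small open ball around $w_*$ we have $0\le W\le c'\norm{\SD}^{1/\alpha}$ for some $c'>0$. A zero of $W$ in this ball is a minimizer, so it satisfies $\Lie W=0$ and is an equilibrium. Along any other trajectory, while it remains in the ball,
\[
\tfrac{d}{dt}W^{1-\alpha}\le-(1-\alpha)c_0W^{-\alpha}\nu^2\le-c''\nu
\]
for some $c''>0$. The length traveled before leaving the ball is thus at most $W(w(0))^{1-\alpha}/c''$, which tends to zero as $w(0)\to w_*$. So trajectories starting close to $w_*$ never leave, and both claims follow.
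\end{proof}

\begin{remark}[Relationship with results based on linearization]
Assume (D1), and suppose that a manifold of saddle points of dimension $\dim N$ passes through $w_*$. It is contained in the graph of $\hat y$, so it coincides with this graph near $w_*$ and contains all nearby critical points. Then $\phi$ is constant, and \eqref{eq:LS} gives (D2) and the \L{}ojasiewicz inequality. Theorem~\ref{th:general} therefore contains~\cite[Corollary~5.2]{CGC}. It also applies when the kernel is larger than the tangent space, or when the saddle points do not form a manifold.
\end{remark}

\begin{example}[Degenerate and singular sets of saddle points]
The functions
\[
(\norm{x}-1)^2+z(x_3-\tfrac12)\qquad\text{and}\qquad(\norm{x}-1)^4-z^2\norm{x}^2
\]
are treated in~\cite[Examples~5.4 and~5.6]{CGC} by two different criteria, each of which fails for the other function. Both are analytic near their saddle points and satisfy (D1) with $N_z=\{0\}$, so the mirror version of Theorem~\ref{th:general} covers them together. Consider also
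\[
F(x,z)=x_1^2x_2^2+zx_1x_2-z^2 .
\]
Its critical points are exactly its saddle points, and they form the cross $\{x_1x_2=0,\ z=0\}$. Near the origin, this set is not a manifold and $F$ is not convex in $x$. Since $C=2$, each saddle point is stable, and nearby trajectories converge to a saddle point along a path of finite length.
\end{example}

Analyticity can be traded for quasiconvexity-quasiconcavity. The local part of~\cite[Proposition~4.8]{CGC} requires both of these properties in their strong form, which forces $A\succ0$ and $C\succ0$. In the next result both matrices may be singular.

\begin{proposition}[Finite length via quasiconvexity-quasiconcavity]\label{pr:quasi}
Let $F$ be $\CC^2$ and quasiconvex-quasiconcave near a saddle point $w_*$ satisfying {\rm(D1)} and $N_x=\{0\}$. Then there is $K>0$ such that $\ell_\infty(w)\le K\norm{w(0)-w_*}$ for all trajectories starting near $w_*$. In particular, $w_*$ is stable and these trajectories converge to critical points.
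\end{proposition}

\begin{proof}
Let $w_*=0$, and write $y=(x,v)$ with $v\in N_z^\perp$, and $\hat y(\zeta)=(\hat x,\hat v)$. We first show that, for all small $\zeta$, $x'$, and $v'\in N_z^\perp$,
\begin{equation}\label{eq:partial}
F(\hat x,v'+\zeta)\le\phi(\zeta)\le F(x',\hat v+\zeta).
\end{equation}
Suppose the second inequality fails, so that $x'\ne\hat x$. For fixed $\zeta$, the map $y\mapsto\nabla_yF$ is a local diffeomorphism at $\hat y(\zeta)$. Hence there are points $(x_\delta,v_\delta)\to(\hat x,\hat v)$, as $\delta\downarrow0$, at which $\nabla_yF=(\delta(x'-\hat x),0)$. For small $\delta$ we have $F(x',v_\delta+\zeta)<F(x_\delta,v_\delta+\zeta)$, and \eqref{eq:quasi} gives $(x'-\hat x)^\top(x'-x_\delta)\le0$. In the limit, this is a contradiction. The first inequality follows in the same way, using points where $\nabla_yF=(0,-\delta(v'-\hat v))$.

For $\zeta=\lambda\zeta_1+(1-\lambda)\zeta_2$ with $\lambda\in[0,1]$, and $z_i=\hat v(\zeta_i)+\zeta_i$, \eqref{eq:partial} yields
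\[
\phi(\zeta)\ge F\big(\hat x(\zeta),\lambda z_1+(1-\lambda)z_2\big)\ge\min_iF(\hat x(\zeta),z_i)\ge\min_i\phi(\zeta_i).
\]
So $\phi$ is quasiconcave on a small closed ball around $0$. By Lemma~\ref{le:lyap}, we may assume that $0$ maximizes $\phi$ on it.

Given $\delta>0$, take a ball around $w_*$ in which the above and \eqref{eq:LS} hold and $\norm{D\SD-M}\le\delta$. Consider a trajectory that stays in this ball on $[0,T]$. Then $\norm{\ddot y-M_\perp\dot y}\le\delta\nu$, and variation of constants gives
\[
\ell_T(y)\le\big(\nu(0)+\delta\,\ell_T(w)\big)\int_0^\infty\norm{e^{tM_\perp}}\,dt .
\]
By \eqref{eq:LS}, $\norm{\dot\zeta-\nabla\phi(\zeta)}\le c_1\norm{\dot y}$. Lemma~\ref{le:perturbed} then bounds $\ell_T(\zeta)$ by a constant times $\norm{\zeta(0)}+c_1\ell_T(y)$. Since $\nu(0)=O(\norm{w(0)})$,
\[
\ell_T(w)\le\ell_T(y)+\ell_T(\zeta)\le c_3\big(\norm{w(0)}+\delta\,\ell_T(w)\big),
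\]
with $c_3$ independent of $\delta$ and $T$. For $\delta\le1/(2c_3)$, we get $\ell_T(w)\le2c_3\norm{w(0)}$. Hence trajectories starting close enough to $w_*$ never leave the ball, and the bound holds for all $T$.
\end{proof}

The last result of the section shows that, as conditions on the Hessian alone, our hypotheses cannot be weakened.

\begin{theorem}[Characterization of the Hessians that guarantee stability and finite length]\label{th:hessian}
Fix $A\succeq0$, $C\succeq0$, and $B$. Let $\mathcal{F}$ be the class of $\CC^2$ functions that have a saddle point at the origin with these second derivatives. The following are equivalent:
\begin{enumerate}
\item {\rm(D1)} holds, and $N_x=\{0\}$ or $N_z=\{0\}$,
\item the origin is stable for every real analytic $F\in\mathcal{F}$,
\item for every quasiconvex-quasiconcave $F\in\mathcal{F}$, all trajectories starting near the origin have finite length.
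\end{enumerate}
If {\rm(i)} fails, then {\rm(ii)} fails for a polynomial and {\rm(iii)} fails for a $\CC^\infty$ convex-concave function.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:general}, Proposition~\ref{pr:quasi}, and their mirror versions, (i) implies (ii) and (iii). Assume that (i) fails. We claim that there are $\sigma\ge0$ and real unit vectors $a$, $c$ with
\[
Aa=0,\qquad Cc=0,\qquad Bc=\sigma a,\qquad B^\top a=\sigma c .
\]
If $N_x$ and $N_z$ are both nontrivial, take $\sigma=0$, $a\in N_x$, and $c\in N_z$. Otherwise $M$ has an eigenvector $(a';c')$ with eigenvalue $i\sigma$, $\sigma>0$, and we argue as in~\cite[Theorem~2.1]{WC}. By \eqref{eq:eig}, $Bc'=-i\sigma a'$ and $B^\top a'=i\sigma c'$. So $a'\ne0$ solves the real equations $Aa'=0$, $CB^\top a'=0$, and $BB^\top a'=\sigma^2a'$. Take a real unit solution $a$, and $c=B^\top a/\sigma$.

Now consider
\[
F(x,z)=\tfrac12x^\top Ax+x^\top Bz-\tfrac12z^\top Cz+F_0(a^\top x,c^\top z).
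\]
The plane $\{(s_1a,s_2c)\mid s\in\real^2\}$ is invariant, and on it $\SD$ is the saddle-point dynamics of $\sigma s_1s_2+F_0(s)$. Each $F_0$ below has zero gradient and Hessian at the origin, and either vanishes on both axes or is convex-concave. Hence $F\in\mathcal{F}$.

Suppose $\sigma>0$. For $F_0=0$, the plane is filled with periodic orbits, so (iii) fails. For $F_0=s_1^2s_2^4$, we have $\frac12\frac{d}{dt}\norm{s}^2=2s_1^2s_2^4\ge0$. The limit set of a bounded nonzero trajectory would be an invariant subset of the four points where some circle around the origin meets the axes. None of these is an equilibrium. So all nonzero trajectories in the plane are unbounded, and (ii) fails.

Suppose $\sigma=0$. For $F_0=s_1^2s_2+s_1s_2^2$, the line $s_2=-s_1$ is invariant and $\dot s_1=s_1^2$ on it, so (ii) fails. For (iii), let $r_1=1/32$, $r_{k+1}=r_k^2$, and, with $H$ as in Lemma~\ref{le:H},
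\[
F_0(s)=\sum_{k\ge1}r_k^k\big(r_k^2H(s/r_k)-s_1s_2\big).
\]
The series converges locally uniformly with all its derivatives. Each term is convex-concave and vanishes near the origin. For $r_k/4\le\norm{s}\le r_k/2$, the first $k$ terms vanish. The vector field there differs from $\Omega_k(-s_2,s_1)$, where $\Omega_k=-\sum_{j>k}r_j^j$, by at most $\sqrt2\,|\Omega_k|\,r_{k+1}\le4|\Omega_k|r_k^2$. By Lemma~\ref{le:annuli}, (iii) fails.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that strict convexity-concavity gives an explicit bound on the length of saddle-point trajectories, and we have found sharp conditions on the modulus of convexity under which this length is finite. For general functions, we have obtained stability at degenerate saddle points and identified the Hessians that guarantee it in the analytic case. Several questions remain open. We have not optimized the dependence of the constants on the dimension. Our counterexamples concern the uniform condition \eqref{eq:unif}, and we do not know the best length estimate under \eqref{eq:slice} alone. It would also be of interest to extend Section~\ref{sec:general} to the piecewise smooth setting of~\cite[Proposition~5.1]{CGC}, which it does not cover, and to find a discrete-time version of Theorem~\ref{th:transfer}.

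\section*{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We prove here the auxiliary results used in Sections~\ref{sec:cc} and~\ref{sec:general}. The first one concerns curves that are self-contracted up to an additive defect $\beta$. For $\beta=0$ it is the theorem of~\cite{MP,DDDL}. We follow their mean-width method and use Carath\'eodory's theorem as in~\cite[Lemma~3.1]{DDD}. To handle the defect, we discount the support function by a multiple of $\beta$.

\begin{lemma}[Length of curves that are self-contracted up to a defect]\label{le:curve}
Let $\gamma:[0,T]\to\real^m$ and $\beta:[0,T]\to\real$ be Lipschitz, with $\beta$ nondecreasing and $\beta(0)=0$. Assume that for all $0\le t<r\le s\le T$ there is $q\in\real^m$ with
\begin{equation}\label{eq:defect}
\norm{q-\gamma(s)}\le\beta(s)-\beta(t),\qquad
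\norm{\gamma(r)-q}\le\norm{\gamma(t)-q}+\beta(r)-\beta(t).
\end{equation}
Then $\ell_T(\gamma)\le\kappa_m(\diam_T(\gamma)+\beta(T))$, where $\kappa_m$ depends only on $m$.
\end{lemma}

\begin{proof}
Let $L=4(m+1)$ and $\eta=1/(2\sqrt L)$. For a unit vector $v$, define
\[
f_v(t)=v^\top\gamma(t)-L\beta(t),\qquad \Phi_v(t)=\max_{s\in[t,T]}f_v(s).
\]
Let $\Phi$ be the average of $\Phi_v$ over the unit sphere. Each $\Phi_v$ is nonincreasing, and
\begin{equation}\label{eq:drop}
\Phi(0)-\Phi(T)\le\diam_T(\gamma)+L\beta(T).
\end{equation}
Fix $t\in(0,T)$ at which $\gamma$, $\beta$, and $\Phi$ are differentiable and $\norm{\dot\gamma(t)}>L\dot\beta(t)$. Let
\[
I=\{s\in(t,T]\mid\norm{\gamma(s)-\gamma(t)}>L(\beta(s)-\beta(t))\},
\]
and let $\Sigma$ be the closure of the set of unit vectors in the directions $\gamma(s)-\gamma(t)$, $s\in I$. All $s>t$ close to $t$ belong to $I$, so $\dot\gamma(t)/\norm{\dot\gamma(t)}\in\Sigma$.

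Take $r\le s$ in $I$ and $q$ as in \eqref{eq:defect}. Write $a=\gamma(r)-\gamma(t)$, $b=\gamma(s)-\gamma(t)$, and $c=q-\gamma(t)$. Then $\norm{c-b}\le\norm{b}/L$ and $\norm{a-c}\le\norm{c}+\norm{a}/L$. Squaring the latter gives $a^\top c\ge-\norm{a}\norm{c}/L$. Since $\norm{c}\le2\norm{b}$, we obtain $a^\top b\ge-3\norm{a}\norm{b}/L$. Thus any two elements of $\Sigma$ have inner product at least $-3/L$.

Let $p$ be the point of least norm in the convex hull of $\Sigma$. It is a convex combination of $m+1$ elements of $\Sigma$, with weights $\lambda_i$. Therefore
\[
\norm{p}^2\ge\sum_i\lambda_i^2-\frac3L\ge\frac1{m+1}-\frac3L=4\eta^2 .
\]
Moreover, $p^\top e\ge\norm{p}^2$ for all $e\in\Sigma$. Hence every unit vector $v$ within distance $\eta$ of $-p/\norm{p}$ satisfies $v^\top e\le-\eta$ for all $e\in\Sigma$. These vectors form a spherical cap whose normalized measure $\sigma_m>0$ depends only on $m$.

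For $v$ in this cap, $f_v(s)\le f_v(t)$ for all $s\in(t,T]$. Indeed, $v^\top(\gamma(s)-\gamma(t))$ is negative if $s\in I$, and at most $L(\beta(s)-\beta(t))$ otherwise. So $\Phi_v(t)=f_v(t)$ and, uniformly over the cap as $h\downarrow0$,
\[
\Phi_v(t-h)-\Phi_v(t)\ge f_v(t-h)-f_v(t)\ge h\eta\norm{\dot\gamma(t)}+o(h).
\]
For the other unit vectors, the left-hand side is nonnegative. Averaging gives $-\dot\Phi(t)\ge\sigma_m\eta\norm{\dot\gamma(t)}$. Consequently $\norm{\dot\gamma}\le L\dot\beta-\dot\Phi/(\sigma_m\eta)$ almost everywhere, and the result follows by integration and \eqref{eq:drop}.
\end{proof}

As a consequence, the length bound for quasiconcave gradient dynamics survives integrable perturbations.

\begin{lemma}[Length of perturbed gradient trajectories]\label{le:perturbed}
Let $\phi$ be $\CC^1$ and quasiconcave on a closed ball $\ball\subset\real^k$, with a maximizer $u_*$. Let $u:[0,T]\to\ball$ be $\CC^1$ and $\beta(t)=\int_0^t\norm{\dot u-\nabla\phi(u)}$. Then
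\[
\ell_T(u)\le3\kappa_k\big(\norm{u(0)-u_*}+\beta(T)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:quasi} applied to $-\phi$, for $q\in\ball$ and at every time,
\begin{equation}\label{eq:approach}
\phi(q)\ge\phi(u)\quad\Longrightarrow\quad\dot u^\top(u-q)\le\dot\beta\,\norm{u-q}.
\end{equation}
Taking $q=u_*$ gives $\diam_T(u)\le2(\norm{u(0)-u_*}+\beta(T))$. It remains to verify \eqref{eq:defect}. Given $t<r\le s$, let $t_0$ maximize $\phi\circ u$ over $[t,r]$, and consider the closed convex set $Q=\{q\in\ball\mid\phi(q)\ge\phi(u(t_0))\}$. The distance from $u$ to $Q$ vanishes at time $t_0$. Where it is positive, its derivative is at most $\dot\beta$, by \eqref{eq:approach} applied to the projection of $u$ onto $Q$. So the projection $q$ of $u(s)$ onto $Q$ satisfies the first inequality in \eqref{eq:defect}. The second follows from \eqref{eq:approach}, because $\phi(q)\ge\phi\circ u$ on $[t,r]$.
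\end{proof}

The final two results are used in the counterexamples.

\begin{lemma}[A bilinear function truncated at large scales]\label{le:H}
There is a $\CC^\infty$ convex-concave function $H:\real\times\real\to\real$ such that $H(x,z)=xz$ on $[-\frac12,\frac12]^2$, $\norm{\nabla H}\le\sqrt2$, and each derivative of positive order is bounded.
\end{lemma}

\begin{proof}
Let $H_0(x,z)=\max_{|u|\le1}(ux-|z-u|)$. This function is $1$-Lipschitz in each variable and convex in $x$. It is concave in $z$, because the expression being maximized is jointly concave in $(u,z)$. For $|x|,|z|\le1$, the maximum is attained at $u=z$ and equals $xz$. Let $H$ be the convolution of $H_0$ with a smooth probability density that is even in each variable and supported in $[-\frac12,\frac12]^2$.
\end{proof}

\begin{lemma}[Infinite length from nearly rotational annuli]\label{le:annuli}
Let $F:\real\times\real\to\real$ be $\CC^1$ and convex-concave, with $\nabla F(0)=0$. Let $0<r_1\le1/32$, $0<r_{k+1}\le r_k/4$, and $\Omega_k\ne0$. Assume that, for all $k\ge1$,
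\[
\norm{\SD(x,z)-\Omega_k(-z,x)}\le4|\Omega_k|r_k^2\qquad\text{if }r_k/4\le\norm{(x,z)}\le r_k/2 .
\]
Then the origin is the only saddle point, and all other trajectories have infinite length.
\end{lemma}

\begin{proof}
In the $k$th annulus the speed is at least $|\Omega_k|(r_k/4-4r_k^2)\ge|\Omega_k|r_k/8$, so the annulus contains no equilibrium. The set of saddle points is convex and contains the origin, so it reduces to the origin. A nonzero trajectory of finite length would converge to the origin, and would thus cross infinitely many of these disjoint annuli. The radial speed in the $k$th one is at most $4|\Omega_k|r_k^2$, so crossing it takes time at least $1/(16|\Omega_k|r_k)$. Each crossing therefore has length at least $1/128$, a contradiction.
\end{proof}

\end{document}
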